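# A Short Proof of Consistency and Learning Rates for Structured Prediction with Implicit Loss Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency and learning-rate theorems of Ciliberto, Rosasco and Rudi for structured prediction. The original argument compares the empirical and population covariance operators through an operator Bernstein inequality. We show that this comparison is unnecessary. A weighted $L^1$ inequality suffices, and it follows from a second-moment computation and the inequality of arithmetic and geometric means. The only concentration result we quote is McDiarmid's inequality. The proof treats ridge regression, $L^2$-boosting and principal component regression together, improves the dependence on the confidence level, and removes a factor $\log n$ from the sample-size condition. We also correct the original statement where it is false as printed.

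## 1 Introduction

In structured prediction the outputs are objects such as rankings, graphs or points on a manifold, which cannot be added or averaged. Ciliberto, Rosasco and Rudi [1] observed that many losses on such spaces are inner products of Hilbert space embeddings. One can then estimate a conditional mean by regularized least squares and decode the estimate. Their main theorem [1, Thm. 6] bounds the resulting excess risk, with high probability, under source and capacity conditions.

Their proof first bounds the regression error in $L^2$. This takes an auxiliary population estimator, a Bernstein inequality in Hilbert space and, most importantly, the covariance comparison

$$C+\lambda\ \preceq\ 2(\widehat C+\lambda). \tag{1}$$

The comparison is imported from the theory of noncommutative concentration.

In this work we use the fact that decoding only requires an $L^1$ bound. Up to constants, (1) says that

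$$\int w\,|u|\,d\rho_{\mathcal X}\ \lesssim\ \|w\|_{L^2}\,\|(\widehat C+\lambda)^{1/2}u\|$$

for all functions $u$ in the hypothesis space and *all* weights $w$. We need it for only *three* weights, each fixed before the sample is drawn. For a fixed weight the left side involves only the first power of $|u|$, and the inequality is elementary.

Our contributions are as follows. (a) We prove this weighted inequality from scratch. (b) We deduce universal consistency and both learning-rate theorems of [1], with $\sqrt{\log(4/\delta)}$ in place of $\log(4/\delta)$ and a weaker condition on $n$. (c) We show by counterexample that the printed main theorem needs correction for source exponents $r>1/2$, and that one of its constants contains a misprint. For $r>1/2$ the stated rate is false for ridge regression. We prove it for the other two algorithms, with a constant that must depend on $r$.

Sec. 2 fixes the setting and Sec. 3 states the weighted inequality. Sec. 4 relates it to earlier analyses, Sec. 5 states the learning guarantees, and Sec. 6 concludes. The complete proof occupies Appendices A and B. The counterexamples are in Appendix C.

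## 2 Problem Setting and Background

Let $\mathcal X,\mathcal Y,\mathcal Z$ be Polish spaces, with $\mathcal Z$ compact. Let $(x_i,y_i)_{i=1}^n$ be independent samples from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. We write $P$ for integration against the marginal $\rho_{\mathcal X}$ and $P_n$ for the average over $x_1,\dots,x_n$. The risk of $f:\mathcal X\to\mathcal Z$ is $\mathcal E(f)=\int\triangle(f(x),y)\,d\rho$.

**Implicit Loss Embeddings.** Throughout, the loss $\triangle$ is continuous and admits an implicit loss embedding (ILE). This means that there are measurable maps $\psi,\varphi$ into a separable Hilbert space $\mathcal H$, whose norm we denote by $|\cdot|$, such that

$$\triangle(z,y)=\langle\psi(z),\varphi(y)\rangle_{\mathcal H},\qquad |\varphi(y)|\le1,\qquad \mathsf c_\triangle=\sup_z|\psi(z)|<\infty .$$

We may take $\mathcal H=\ell^2$. Put $g^*(x)=\int\varphi(y)\,d\rho(y|x)$. A *decoding* of $g:\mathcal X\to\mathcal H$ is a measurable function $f$ with

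$$f(x)\in\operatorname*{argmin}_{z\in\mathcal Z}\ \langle\psi(z),g(x)\rangle_{\mathcal H}.$$

The functions we decode take values in the closed span of $\varphi(\mathcal Y)$. The objective is then continuous in $z$, and a decoding exists by the measurable maximum theorem [2, Thm. 18.19]. Since $\mathcal E(f)=P\langle\psi\circ f,g^*\rangle_{\mathcal H}$, a decoding $f^*$ of $g^*$ minimizes the risk.

**Kernels and Operators.** Let $k$ be a measurable kernel on $\mathcal X$ with separable reproducing kernel Hilbert space $\mathcal F$. Put $\phi(x)=k(x,\cdot)$ and assume $\kappa^2=\sup_xk(x,x)<\infty$. The space $\mathcal G=\mathcal H\otimes\mathcal F$ consists of the sequences $u=(u_j)$ in $\mathcal F$ with $\|u\|^2=\sum_j\|u_j\|^2<\infty$. These are $\mathcal H$-valued functions with $|u(x)|\le\kappa\|u\|$. Operators on $\mathcal F$ act on $\mathcal G$ coordinatewise. For $\lambda>0$, let

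$$C=P(\phi\otimes\phi),\qquad\widehat C=P_n(\phi\otimes\phi),\qquad C_\lambda=C+\lambda,\qquad\widehat C_\lambda=\widehat C+\lambda .$$

The effective dimension is $d(\lambda)=\operatorname{Tr}(CC_\lambda^{-1})\le\kappa^2/\lambda$. We work with the regularized empirical norm

$$N(u)=\|\widehat C_\lambda^{1/2}u\|=\big(P_n|u|^2+\lambda\|u\|^2\big)^{1/2}.$$

**Estimators.** Given a filter $\eta:[0,\kappa^2]\to\mathbb R$, the estimator $f_n$ is a decoding of

$$g_n(x)=\sum_{i=1}^n\alpha_i(x)\varphi(y_i),\qquad\alpha_i=\tfrac1n\,\eta(\widehat C)\phi(x_i)\in\mathcal F. \tag{2}$$

Equivalently, $f_n(x)$ minimizes $\sum_i\alpha_i(x)\triangle(z,y_i)$, where $\alpha(x)=\frac1n\eta(K/n)(k(x_i,x))_{i=1}^n$ and $K$ is the kernel matrix. This is the normalization analyzed in [1, App. B].

Write $\theta(\sigma)=1-\sigma\eta(\sigma)$. We use only the following two bounds on $[0,\kappa^2]$, where $s=1$ unless stated otherwise:

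$$(\sigma+\lambda)\,|\eta(\sigma)|\le q_1,\qquad(1+\sigma/\lambda)^s\,|\theta(\sigma)|\le q_2. \tag{3}$$

| Algorithm | $\eta(\sigma)$ | $q_1$ | $q_2$ | Range of $s$ |
|---|---|---|---|---|
| Ridge regression | $(\sigma+\lambda)^{-1}$ | $1$ | $1$ | $s=1$ |
| $L^2$-boosting | $\nu\sum_{j=0}^{t-1}(1-\nu\sigma)^j$ | $1+2\nu$ | $e^\nu\big(s/(e\nu)\big)^s$ | $s\ge1$ |
| Principal components (PCR) | $\sigma^{-1}\mathbf 1_{\sigma\ge\lambda}$ | $2$ | $2^s$ | $s\ge1$ |

For boosting, $0<\nu<1/\kappa^2$ and $t$ is any integer in $[1/\lambda,2/\lambda]$. Its row follows from $\sigma\eta\le1$, $\eta\le\nu t$ and $0\le\theta\le e^{-\nu\sigma/\lambda}$. The other two rows are immediate.

## 3 A Weighted Inequality

Fix a confidence parameter $L$ with

$$L\ge\log4,\qquad n\lambda\ge9\kappa^2L. \tag{4}$$

**Lemma 1 (Weighted Inequality).** *Assume (4), and fix a nonnegative $w\in L^2(\rho_{\mathcal X})$ and a vector $a\in\mathcal G$. Each of the following holds with probability at least $1-e^{-L}$:*

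*(a) $P(w|u|)\le\sqrt8\,\|w\|_{L^2}\,N(u)$ for all $u\in\mathcal G$ simultaneously.*

*(b) $\|\widehat C_\lambda^{-1/2}a\|\le3\,\|C_\lambda^{-1/2}a\|$.*

Part (b) is a direct consequence of (a) with the weight $w(x)=|(C_\lambda^{-1}a)(x)|$. The three uses of the lemma are these:

- The choice $w=1$ turns an error on the sample into an error in $L^1$.
- The choice $a=g^*$ brings in the source condition.
- The choice $a=(C^{1/2}e_j)_j$, for an orthonormal basis $(e_j)$ of $\mathcal F$, brings in the effective dimension.

**Remark 1 (The comparison (1) can fail).** Take $k(x,x')=\mathbf 1_{x=x'}$ on $J=\lceil2n/\log n\rceil$ equally likely points, with $L$ fixed and $\lambda=9L/n$. By the coupon collector's theorem, with probability tending to one some point is not sampled. Its indicator $u$ has $\|u\|_{L^2}^2/N(u)^2=1/(J\lambda)\to\infty$. Thus Lemma 1 applies in a regime where (1) is false with any constant in place of $2$.

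## 4 Connections with Previous Work

**Covariance Concentration.** Analyses of general filters usually pass through a comparison such as (1). See [3, 4] for scalar outputs and [1, 5] for Hilbert-valued outputs. The comparison is obtained from operator Bernstein inequalities [6, 7], which rest on Lieb's concavity theorem. Concentration in Hilbert–Schmidt norm can be used instead, at the price of a stronger sample-size condition or higher powers of $\log(1/\delta)$ [8, 9].

We keep the standard split into bias and noise, as in [3, 10]. For $r>1/2$ we also keep the standard perturbation of operator powers [8, 10], in the Hilbert–Schmidt form due to Birman and Solomyak. The saturation of ridge regression is well known for the squared loss [5, 10]. Appendix C shows that it survives decoding.

**Elementary Analyses.** The closest work in aim is that of Mourtada and Rosasco [11], who avoid matrix concentration by using exchangeability and the Sherman–Morrison identity. Their bound holds in expectation, and their treatment of the bias is specific to ridge regression. It therefore does not give the theorem considered here. Bounds in expectation of the same type as Lemma 1(b) appear in [11, Lemma 2] and, earlier, in [12, Lemma 2.2].

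**Empirical Processes.** The devices in the proof of Lemma 1 are classical: symmetrization and contraction [13], the Rademacher bound for a kernel ball [14], and the Gaussian averaging of Marcinkiewicz and Zygmund [15]. Bounding a quadratic form from below through $L^1$ norms on blocks is familiar from the small-ball and median-of-means methods [16, 17]. The $L^1$ comparison inequality is also known: it is an intermediate line in the proof of [1, Thm. 3] and is isolated in [18]. What we add is the weighted formulation and the observation that it replaces (1) at every point of the analysis.

## 5 Theoretical Analysis

### 5.1 Comparison Inequality

**Lemma 2 (Comparison Inequality).** *If $f$ is a decoding of a measurable $g$, then*

$$\mathcal E(f)-\mathcal E(f^*)\le2\,\mathsf c_\triangle\|g-g^*\|_{L^1}.$$

We bound the right side directly. The intermediate $L^2$ regression bound of [1] is neither used nor reproved.

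### 5.2 Universal Consistency

**Theorem 3 (Universal Consistency).** *Suppose that $\mathcal F$ is dense in $L^2(\rho_{\mathcal X})$, as it is for a universal kernel. With $\lambda=n^{-1/2}$, each of the three algorithms satisfies $\mathcal E(f_n)\to\mathcal E(f^*)$ almost surely.*

This is [1, Thm. 4].

### 5.3 Finite Sample Bounds

**Theorem 4 (Learning Rates).** *Let $g^*\in\mathcal G$, $\delta\in(0,1]$ and $\lambda=n^{-1/2}$. For every $n\ge1$ and each of the three algorithms, with probability at least $1-\delta$,*

$$\mathcal E(f_n)-\mathcal E(f^*)\le16\,\mathsf c_\triangle\max\{q_1,q_2\}\,(\|g^*\|+\kappa)\,\sqrt{\log(4/\delta)}\ n^{-1/4}.$$

This implies [1, Thm. 5], including its constants.

### 5.4 Refined Sample Bounds

The main theorem uses the two assumptions of [1].

**Assumption 1 (Source condition).** $g^*=C^rh$ for some $r\ge0$ and $h\in\mathcal G$. Put $R=\|h\|$.

**Assumption 2 (Capacity condition).** There are $Q>0$ and $\gamma\in[0,1]$ with $d(\lambda)\le Q\lambda^{-\gamma}$ for all $\lambda>0$.

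**Theorem 5 (Refined Learning Rates).** *Let Assumptions 1 and 2 hold. Let $\delta\in(0,1]$ and $\lambda=n^{-1/(2r+\gamma+1)}$, and suppose that $n\lambda\ge9\kappa^2\log(4/\delta)$. Let the filter satisfy (3) with $s=\max\{1,r+\frac12\}$. Then, with probability at least $1-\delta$,*

$$\mathcal E(f_n)-\mathcal E(f^*)\le16\,\mathsf c_\triangle\,\mathsf q\,(R+\sqrt Q)\,\sqrt{\log(4/\delta)}\ n^{-\frac{r+1/2}{2r+\gamma+1}}.$$

*Here $\mathsf q=\max\{q_1,A_rq_2\}$, where $A_r=1$ for $r\le\frac12$ and $A_r=1+r(1+\kappa^2)^{r+1/2}$ for $r>\frac12$.*

The theorem covers ridge regression for $r\le1/2$, and boosting and PCR for every $r\ge0$. For smoother targets, ridge regression is covered by taking $r=1/2$.

**Remark 2 (Comparison with the original statement).** The bound in [1, Thm. 6] has the same power of $n$. Its prefactor is $\mathsf c_\triangle\,\mathsf m\,(1+q_1+q_2)\log(4/\delta)$, with $q_2$ taken at $s=1$ and

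$$\mathsf m=16\big(\kappa(1+\kappa R)+\kappa\sqrt{Q+R^2}+R\big).$$

- *Sample size.* The original bound is stated for $n\ge n_0$, with $n_0$ large enough that $n_0\lambda_{n_0}\ge9\kappa^2\log(n_0/\delta)$. Since $n\lambda_n$ is nondecreasing, this implies our condition as soon as $n_0\ge4$.
- *Constants.* The proof in [1] has $\sqrt{Q+\kappa^2R^2}$ where the statement has $\kappa\sqrt{Q+R^2}$. With the former, $\mathsf m\ge16(R+\sqrt Q)$ always. With the latter, this holds when $\kappa\ge1$. So for $r\le1/2$, Theorem 5 implies the original bound with the constant from its proof, and also with the printed constant when $\kappa\ge1$.
- *Large $r$.* The argument in [1] bounds the bias by a multiple of $\lambda^{\min\{1,r+1/2\}}$, so it establishes the rate only for $r\le1/2$.

The remaining differences from the printed statement cannot be avoided.

**Proposition 6 (Necessary Corrections).** *The bound printed in [1, Thm. 6] fails in each of the following cases:*

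*(a) for ridge regression and any $r>1/2$, even with a constant depending on $r$;*

*(b) for boosting and PCR, if the constant may not depend on $r$;*

*(c) for small $\kappa$, with the printed value of $\mathsf m$.*

## 6 Conclusions

The guarantees for ILE estimators follow from one weighted $L^1$ inequality, McDiarmid's inequality and the two defining bounds of a filter. The relative covariance comparison can be dropped, and the logarithm in the sample-size condition disappears with it. The proof bounds $\|g_n-g^*\|_{L^1}$, so it also applies to other plug-in procedures whose error is controlled by that norm.

# Appendix

## A The Weighted Inequality

**Proof of Lemma 1(a).** By homogeneity, assume $Pw^2=1$. If $\lambda\ge\kappa^2$, then $P(w|u|)\le\kappa\|u\|\le N(u)$ and there is nothing to prove. So let $\lambda<\kappa^2$. We first treat a block $B$ of $m$ sample points, whose average we denote by $P_B$.

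*Step 1: scalar functions.* All suprema in this step are over the unit ball of $\mathcal F$. They are nonnegative because the ball contains $0$. Put

$$D_B=\sup_f\,(P-P_B)(w|f|).$$

Write $P$ as the expected average over an independent copy of the block and apply Jensen's inequality. Swapping points with their copies according to independent uniform signs $\varepsilon_i$, and using the triangle inequality, gives

$$\mathbb E D_B^2\le\frac4{m^2}\,\mathbb E\Big(\sup_f\sum_{i\in B}\varepsilon_i\,w(x_i)\,|f(x_i)|\Big)^2.$$

For bounded functions $S,b$ on the ball that vanish at $0$,

$$\sup(S+|b|)=\max_\pm\,\sup(S\pm b),\qquad0\le\sup(S-|b|)\le\min_\pm\,\sup(S\pm b).$$

Condition on everything except $\varepsilon_i$, and take $b(f)=w(x_i)f(x_i)$, with $S$ the sum of the other terms. This shows that deleting the $i$-th absolute value cannot decrease the expectation. After deleting them all, we get

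$$\mathbb ED_B^2\le\frac4{m^2}\,\mathbb E\Big\|\sum_{i\in B}\varepsilon_i\,w(x_i)\,\phi(x_i)\Big\|^2\le\frac{4\kappa^2}m.$$

*Step 2: vector-valued functions.* Every $f\in\mathcal F$ satisfies $P(w|f|)\le P_B(w|f|)+D_B\|f\|$. Let $u\in\mathcal G$ have finitely many nonzero coordinates, and take $f=\sum_j\zeta_ju_j$ with independent standard Gaussians $\zeta_j$. Then $\mathbb E_\zeta|f(x)|=\sqrt{2/\pi}\,|u(x)|$ and $\mathbb E_\zeta\|f\|\le\|u\|$. Averaging over $\zeta$ gives

$$P(w|u|)\le P_B(w|u|)+\sqrt{\pi/2}\,D_B\|u\|,$$

which extends to all $u\in\mathcal G$ by continuity. By Cauchy–Schwarz,

$$\big(P(w|u|)\big)^2\le M_B\,\big(P_B|u|^2+\lambda\|u\|^2\big),\qquad M_B=P_Bw^2+\frac{\pi D_B^2}{2\lambda}. \tag{A.1}$$

The variable $M_B$ does not depend on $u$, and Step 1 gives $\mathbb EM_B\le1+2\pi\kappa^2/(m\lambda)$.

*Step 3: multiplying over blocks.* Take $p=\lceil L\rceil$ disjoint blocks of size $m=\lfloor n/p\rfloor$. By (4), $p\le3L/2$ and $n/p\ge6\kappa^2/\lambda>6$. Hence $m\ge\frac67\cdot\frac np$ and $\mathbb EM_B\le1+7\pi/18<9/4$. The $M_B$ are independent, so Markov's inequality gives

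$$\prod_BM_B\le(9e/4)^p$$

with probability at least $1-e^{-p}\ge1-e^{-L}$. On this event, take the geometric mean of the $p$ inequalities (A.1). The inequality of arithmetic and geometric means yields, for every $u$,

$$\big(P(w|u|)\big)^2\le\frac{9e}4\cdot\frac1p\sum_B\big(P_B|u|^2+\lambda\|u\|^2\big)\le\frac{9e}4\cdot\frac76\,N(u)^2\le8\,N(u)^2.\qquad\blacksquare$$

**Proof of Lemma 1(b).** Put $v=C_\lambda^{-1}a$, which is deterministic, and $u=\widehat C_\lambda^{-1}a$. Part (a) with $w(x)=|v(x)|$ gives

$$N(u)^2=\langle u,C_\lambda v\rangle\le P(|v||u|)+\lambda\|v\|\|u\|\le\big(\sqrt8\,\|v\|_{L^2}+\sqrt\lambda\,\|v\|\big)N(u)\le3\,\|C_\lambda^{1/2}v\|\,N(u).$$

Since $N(u)=\|\widehat C_\lambda^{-1/2}a\|$ and $C_\lambda^{1/2}v=C_\lambda^{-1/2}a$, this is the claim. $\blacksquare$

## B Consistency and Learning Bounds

### B.1 Preliminary Results

**Proof of Lemma 2.** Pointwise, $\langle\psi\circ f-\psi\circ f^*,g\rangle_{\mathcal H}\le0$. Therefore

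$$\mathcal E(f)-\mathcal E(f^*)\le P\langle\psi\circ f-\psi\circ f^*,\,g^*-g\rangle_{\mathcal H}\le2\,\mathsf c_\triangle\|g-g^*\|_{L^1}.\qquad\blacksquare$$

We quote McDiarmid's inequality [19]. If a real function $T$ of independent variables changes by at most $c_i$ when the $i$-th variable is changed, then $\Pr(T>\mathbb ET+t)\le\exp(-2t^2/\sum_ic_i^2)$.

Apply it to $T=\|\sum_i(\xi_i-\mathbb E\xi_i)\|$, where the $\xi_i$ are independent vectors in a separable Hilbert space with $\|\xi_i\|\le b_i$. Here $c_i=2b_i$ and $\mathbb ET^2\le\sum_ib_i^2$. So, with probability at least $1-e^{-L}$,

$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|\le\tau\Big(\sum_ib_i^2\Big)^{1/2},\qquad\tau=1+\sqrt{2L}. \tag{B.1}$$

Let $\bar g_n=\sum_i\alpha_i(\cdot)\,g^*(x_i)$ be the conditional mean of $g_n$ given the inputs.

**Lemma B.1 (Noise).** *Assume (3) and (4). With probability at least $1-2e^{-L}$,*

$$\|g_n-\bar g_n\|_{L^2}\le3\tau q_1\sqrt{d(\lambda)/n}.$$

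*Proof.* Lemma 1(b) with $a=(C^{1/2}e_j)_j$ gives $\operatorname{Tr}(C\widehat C_\lambda^{-1})\le9\,d(\lambda)$. By (3), $\sigma\eta(\sigma)^2\le q_1^2/(\sigma+\lambda)$. Hence (2) gives

$$\sum_i\|\alpha_i\|_{L^2}^2=\frac1n\operatorname{Tr}\big(C\,\widehat C\,\eta(\widehat C)^2\big)\le\frac{q_1^2}n\operatorname{Tr}(C\widehat C_\lambda^{-1})\le\frac{9q_1^2\,d(\lambda)}n.$$

Now condition on the inputs and apply (B.1) in $L^2(\rho_{\mathcal X};\mathcal H)$, with $\xi_i=\alpha_i(\cdot)\varphi(y_i)$ and $b_i=\|\alpha_i\|_{L^2}$. $\blacksquare$

### B.2 Universal Consistency

**Proof of Theorem 3.** Take $L=2\log n$, so that (4) holds for large $n$. By the Borel–Cantelli lemma, almost surely the conclusions of Lemma B.1 and of Lemma 1(a) with $w=1$ hold for all large $n$. Since $d(\lambda)/n\le\kappa^2n^{-1/2}$, it follows that $\|g_n-\bar g_n\|_{L^1}\to0$.

Fix $g\in\mathcal G$, and put

$$b=\frac1n\sum_ik(x_i,\cdot)\,(g^*-g)(x_i),\qquad\epsilon_n=(P_n|g^*-g|^2)^{1/2}.$$

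For every $u\in\mathcal G$ we have $\langle u,b\rangle=P_n\langle u,g^*-g\rangle_{\mathcal H}\le\epsilon_nN(u)$. Thus $\|\widehat C_\lambda^{-1/2}b\|\le\epsilon_n$. Since $\bar g_n-g=\eta(\widehat C)b-\theta(\widehat C)g$, the bounds (3) give

$$\|\bar g_n-g\|_{L^1}\le3N(\bar g_n-g)\le3q_1\epsilon_n+3q_2\sqrt\lambda\,\|g\|.$$

By the strong law of large numbers, $\epsilon_n\to\|g^*-g\|_{L^2}$. Therefore, almost surely,

$$\limsup_n\|g_n-g^*\|_{L^1}\le(1+3q_1)\,\|g^*-g\|_{L^2}.$$

Approximating coordinatewise shows that $\mathcal G$ is dense in $L^2(\rho_{\mathcal X};\mathcal H)$. Let $g\to g^*$ along a sequence and apply Lemma 2. $\blacksquare$

### B.3 Learning Rates

**Proof of Theorem 5.** Take $L=\log(4/\delta)$. Then (4) holds and $\max\{9,3\tau\}\le8\sqrt L$. We have $\bar g_n-g^*=-\theta(\widehat C)g^*$, and the choice of $\lambda$ gives $d(\lambda)/n\le Q\lambda^{2r+1}$. By Lemma B.1 and Lemma 1(a) with $w=1$, with probability at least $1-3\delta/4$,

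$$\|g_n-g^*\|_{L^1}\le3\tau q_1\sqrt Q\,\lambda^{r+1/2}+3\,N\big(\theta(\widehat C)g^*\big). \tag{B.2}$$

We bound the last term on one more event, of probability at least $1-\delta/4$.

*Case $r\le1/2$.* Use (3), then Lemma 1(b) with $a=g^*$, and finally $\sigma^r(\sigma+\lambda)^{-1/2}\le\lambda^{r-1/2}$:

$$N\big(\theta(\widehat C)g^*\big)\le q_2\lambda\,\|\widehat C_\lambda^{-1/2}g^*\|\le3q_2\lambda\,\|C_\lambda^{-1/2}C^rh\|\le3q_2R\,\lambda^{r+1/2}.$$

*Case $r>1/2$.* By (B.1) with $\xi_i=\phi(x_i)\otimes\phi(x_i)/n$,

$$\|C-\widehat C\|_{\rm HS}\le\tau\kappa^2n^{-1/2}\le\tau\kappa^2\lambda^{r+1/2}.$$

Let $F(\sigma)=(\sigma+\lambda)^r$. Since $\lambda\le1$, we have $0\le\sqrt\lambda\,F'\le r(1+\kappa^2)^{r-1/2}$ on $[0,\kappa^2]$. If $Cv=\sigma v$ and $\widehat C\hat v=\hat\sigma\hat v$, then

$$\langle v,(F(C)-F(\widehat C))\hat v\rangle=(F(\sigma)-F(\hat\sigma))\langle v,\hat v\rangle,\qquad\langle v,(C-\widehat C)\hat v\rangle=(\sigma-\hat\sigma)\langle v,\hat v\rangle.$$

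Summing squares over orthonormal eigenbases of $C$ and $\widehat C$ gives

$$\sqrt\lambda\,\|C_\lambda^r-\widehat C_\lambda^r\|_{\rm HS}\le r(1+\kappa^2)^{r-1/2}\|C-\widehat C\|_{\rm HS}\le\tau(A_r-1)\lambda^{r+1/2}.$$

Write $g^*=\widehat C_\lambda^rh'+(C_\lambda^r-\widehat C_\lambda^r)h'$, where $h'=C_\lambda^{-r}C^rh$ has norm at most $R$. The second bound in (3) holds with exponent $r+\frac12$, and hence with exponent $\frac12$. Applying these to the two terms yields

$$N\big(\theta(\widehat C)g^*\big)\le q_2R\big(\lambda^{r+1/2}+\sqrt\lambda\,\|C_\lambda^r-\widehat C_\lambda^r\|_{\rm HS}\big)\le\tau A_rq_2R\,\lambda^{r+1/2}.$$

In both cases (B.2) gives, with probability at least $1-\delta$,

$$\|g_n-g^*\|_{L^1}\le8\sqrt L\,\mathsf q\,(\sqrt Q+R)\,\lambda^{r+1/2}.$$

Lemma 2 completes the proof. $\blacksquare$

**Proof of Theorem 4.** Let $L=\log(4/\delta)$. If $\sqrt n\ge9\kappa^2L$, apply Theorem 5 with $r=0$, $\gamma=1$ and $Q=\kappa^2$. Otherwise $\kappa\sqrt L\,n^{-1/4}>1/3$. The claimed bound then exceeds $2\mathsf c_\triangle$, so it holds because $|\triangle|\le\mathsf c_\triangle$. $\blacksquare$

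## C Counterexamples to the Printed Statement

This appendix is not used in the proofs above.

**Proof of Proposition 6.** Let $\mathcal Z=\{-1,1\}$, $\mathcal Y=[-1,1]$ and $\triangle(z,y)=-zy$, with $\psi(z)=-z$ and $\varphi(y)=y$. Decoding takes the sign, and a wrong sign at $x$ costs $2|g^*(x)|\,\rho_{\mathcal X}(\{x\})$.

Take $\delta=1/8$, $\gamma=0$ and $Q=|\mathcal X|$, so that the printed bound is $O(\mathsf m\,n^{-1/2})$. Its constants are explicit, so the problem may depend on $n$. In each example the sample-size condition of [1] holds for large $n$. In (a) and (b), the input is uniform on $\{1,2\}$, the label is $y=g^*(x)$, and $p_1,p_2$ are the empirical frequencies.

*(a)* Let $k(x,x')=\min\{x,x'\}$, so that $\|g\|^2=g(1)^2+(g(2)-g(1))^2$. Let $g^*=(-\lambda/2,1)$. The operator $C$ is fixed and invertible, so $R$ is bounded in $n$. Solving the two normal equations gives

$$g_n(1)=\frac{\lambda\,\big(p_2-p_1(p_2+\lambda)/2\big)}{(p_1+2\lambda)(p_2+\lambda)-\lambda^2}.$$

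This is positive when $p_2\ge p_1$, an event of probability at least $1/2$. The excess risk is then at least $\lambda/2=\frac12n^{-1/(2r+1)}$, which is not $O(n^{-1/2})$ for $r>1/2$.

*(b)* Take $r=n^2$, so that $1-1/n<\lambda<1$.

For boosting, let $k=6\min\{x,x'\}$ and $g^*=(-1/2,1)$. Then $C\succeq I$, so $R\le\|g^*\|$. For large $n$ we have $t=2$ and $g_n=(2\nu\widehat C-\nu^2\widehat C^2)g^*$. Hence $g_n(1)\to3\nu-18\nu^2$ in probability. The limit is positive because $\nu<1/12$. So the excess risk is at least $1/2$ with probability tending to one.

For PCR, let $k=2\cdot\mathbf 1_{x=x'}$, so that $C=I$ and $\widehat C=\operatorname{diag}(2p_1,2p_2)$. Let $g^*(x)\in\{-1,1\}$ be opposite to the decoder's choice in a tie. Then $R=1$. For odd $n$, one eigenvalue of $\widehat C$ is at most $1-1/n<\lambda$. Thus $g_n$ vanishes at the corresponding point, and the excess risk is at least $1$.

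*(c)* Let $\mathcal X$ be a single point, with $\kappa=n^{-1/6}$. Let $y\in\{-1,1\}$ have mean $n^{-1/2}$. With $r=1/2$ we have $R=n^{-1/6}$, so the printed bound is $O(n^{-2/3})$. The ridge estimate is a positive multiple of the sample mean. By the central limit theorem, it is negative with probability tending to $\Pr(\mathcal N(0,1)<-1)>1/8$. The excess risk is then $2n^{-1/2}$. $\blacksquare$
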